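# Minimax entropy production at short and long times

Claude

*Autonomous unpublished manuscript*

**Abstract.** The minimax entropy production (EP) of a finite stochastic map is the smallest worst-case EP that an implementation of the map can guarantee. Yousef, Ansbacher, and Wolpert found its leading term, proportional to $t\log(1/t)$, for an irreducible Markov chain run for a short time $t$. We ask how far this result can be sharpened. We find every term of order larger than $t$, both for such chains and for any finite map under a smooth perturbation of strength $t$. The corrections are multiples of $t\log(1/t)$, $t\log\log(1/t)$, $t\log\log\log(1/t)$, and so on. An $n$-state chain has at most $n$ of them, and we construct chains that have all $n$. The effect already appears for the simple random walk on $n$ sites of a line. For odd $n$ its minimax prior converges to a point mass. Yet it stays spread out from $t=n^{-4}$ at least until $1/t$ is a tower of exponentials of height $n/2-O(1)$. Finally, we solve the minimax problem for a map repeated $N\ge2$ times with one prior. No $n$-state map costs more than erasure, which costs less than $\log(enN)$, and the cost grows as $\log N$ exactly when the map has a transient state.

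---

*Introduction—* Take a device with finitely many states that turns an input distribution $p$ into $Gp$, where $G$ is a stochastic map. Its expected EP has the form

$$C(G,f,p)=S(Gp)-S(p)+p\cdot f, \tag{1}$$

where $S$ is the Shannon entropy in nats and $f(x)$ is the expected entropy flow for input $x$ [2]. A designer who does not know $p$ can choose the implementation so as to minimize the worst-case EP. Yousef, Ansbacher, and Wolpert [1] proved that the optimum is

$$F_G^*=\max_p H_p(X|Y), \tag{2}$$

where $X$ is the input and $Y$ the output. In information theory, this maximum equivocation gives the commitment capacity of a nonredundant channel [3].

For an irreducible Markov chain run for time $t$, Ref. [1] shows that $F_t^*\sim\lambda_{\max}t\log(1/t)$, with $\lambda_{\max}$ the largest escape rate. It also shows that the maximizer concentrates on the states with that rate. One might expect the next term to be of order $t$, as it is for each fixed full-support $p$. We show that arbitrarily many terms can come first. We determine all of them, and show that the maximizer can take a tower of exponentials to approach its limit. We then treat the opposite regime, in which one process is repeated many times, a problem left open in Ref. [1].

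*Mismatch cost—* We first collect the known results that we use. Link two inputs if they can produce a common output. The connected components $c$ are the *islands* of $G$, and their output sets $\mathcal Y_c$ are disjoint. For every finite $f$ there is a full-support distribution $q$, the *prior*, such that [1,2,4]

$$C(G,f,p)=\underbrace{D(p\|q)-D(Gp\|Gq)}_{\mathrm{MMC}(p,q,G)}+\sum_c p(c)R_c . \tag{3}$$

The first term is the mismatch cost, and $R_c$ is the minimum of $C$ over distributions on island $c$. The minimax EP is $F_G^*=\inf_q\max_p\mathrm{MMC}(p,q,G)$.

Let $h_c(r)=H_r(X|Y)$ for a distribution $r$ on $c$, and let $F_c^*$ be its maximum. Then $H_p(X|Y)=\sum_cp(c)h_c(p^c)$, where $p^c$ is $p$ conditioned on $c$. Section SIII of Ref. [1] proves that $h_c$ has a unique maximizer $q_c^*$, which has full support and is the minimax prior of the island. It satisfies

$$\sum_yG(y|x)\log\frac{(Gq_c^*)(y)}{q_c^*(x)G(y|x)}=F_c^*\qquad(x\in c). \tag{4}$$

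The same section proves that the Hessian of $h_c$ is negative definite along the simplex. By compactness, there is therefore a $\kappa>0$ with

$$h_c(r)\le F_c^*-\kappa\|r-q_c^*\|_1^2 . \tag{5}$$

*Weak noise—* Let $G$ be any finite stochastic map, and let $G_t=G+tK+O(t^2)$ be a family of stochastic maps for small $t\ge0$. Write

$$L_1=\log(1/t),\qquad L_{j+1}=\log L_j .$$

Call a transition $x\to y$ a *fault* if $G(y|x)=0$. The rate of faults from island $a$ into the outputs of island $b$, including the case $b=a$, is

$$k_{ab}=\sum_{x\in a}q_a^*(x)\sum_{y\in\mathcal Y_b:\,G(y|x)=0}K_{yx}\ \ge0 .$$

For a set $A$ of islands, put $k(a,A)=\sum_{b\in A}k_{ab}$.

Start with the set $A_0$ of islands for which $F_c^*=F_G^*$. Repeatedly keep only those with the largest fault rate into the current set:

$$\mu_j=\max_{a\in A_j}k(a,A_j),\qquad A_{j+1}=\{a\in A_j:k(a,A_j)=\mu_j\}. \tag{6}$$

Let $d\le|A_0|-1$ be the first index with $A_{d+1}=A_d$. We call $A_d$ the *core*, and $A_{j-1}\setminus A_j$ *layer* $j$, for $1\le j\le d$. An island $a$ in layer $j$ has a *deficit* $\gamma_a=\mu_{j-1}-k(a,A_{j-1})>0$.

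Our first result, proved in Supplemental Material Secs. SI and SII, is that as $t\to0^+$,

$$F_{G_t}^*=F_G^*+t\Lambda(t)+O(t),\qquad \Lambda(t)=\mu_0L_1-\sum_{j=1}^d(\mu_{j-1}-\mu_j)L_{j+1}. \tag{7}$$

The mechanism is as follows. A fault adds about $L_1$ to the equivocation if it lands among outputs that are already probable. The maximizer therefore favors the islands with the largest fault rate, and holds the others at weights of order $1/L_1$ or less. A fault into one of those others is then worth only about $L_1-L_2$. This breaks ties among the favored islands on the scale $L_2$. The new losers are held at weights of order $1/L_2$ or less, and the argument repeats.

For example, let an XOR gate flip its two output values with probabilities $k_0t$ and $k_1t$. Then $\Lambda=k_0L_1$ if $k_0=k_1$, whereas $\Lambda=k_0(L_1-L_2)$ if $k_0>k_1$.

A related effect in convex optimization is the logarithmic error bound for the exponential cone [5]. That bound is obtained by facial reduction, which Eq. (6) resembles. Our proofs do not use it.

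*Continuous time—* Now let $G_t=e^{tK}$ for an irreducible rate matrix $K$ on $n\ge2$ states, with time measured in a fixed unit. Write $F_t^*$ for the minimax EP and $q_t^*$ for the minimax prior. Since $G=I$, every state is an island in $A_0$. Here $k_{xy}=K_{yx}$ is the jump rate for $y\ne x$, and $k_{xx}=0$. The escape rates are $\lambda_x=k(x,A_0)$, so the first term of $\Lambda$ recovers the result of Ref. [1].

In this setting all the corrections can be collected in one concave function,

$$\Psi_t(p)=\sum_{x\ne y}p_xk_{xy}\log\frac{e\,p_y}{t\,p_xk_{xy}} .$$

We show in Sec. SIII that, for $t\le\min\{1/n,\,1/(2\lambda_{\max})\}$,

$$F_t^*=t\sup_p\Psi_t(p)+O(t^2L_1^2)=t\Psi_t(q_t^*)+O(t^2L_1^2). \tag{8}$$

The supremum is over full-support distributions, and the constants depend only on $\lambda_{\max}$.

Equation (8) also gives the term of order $t$. For vectors $u\ge0$ whose entries on the core sum to one, define

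$$\Gamma(u)=\sum_{x\in A_d}\sum_{y\neq x}u_xk_{xy}\log\frac{e\,u_y}{u_xk_{xy}}-\sum_{y\notin A_d}\gamma_yu_y .$$

We show in Sec. SIV that

$$F_t^*=t\Lambda(t)+t\max_u\Gamma(u)+o(t). \tag{9}$$

Moreover, multiply the entries of $q_t^*$ in layer $j$ by $L_j$, for each $j$. The resulting vector stays bounded, and each of its limit points maximizes $\Gamma$. The prior thus concentrates on the core, which can be much smaller than the set of fastest states. If $d\ge1$, the probability outside the core is $O(1/L_d)$.

When the core is a single state $x_0$, these results become explicit:

$$\max\Gamma=-\sum_{y\ne x_0}k_{x_0y}\log\gamma_y,\qquad L_j\,q_t^*(y)\to\frac{k_{x_0y}}{\gamma_y}\quad(y\text{ in layer }j). \tag{10}$$

In particular, a chain with a unique fastest state $x_0$ has

$$F_t^*=\lambda_{\max}t(L_1-L_2)-t\sum_{y\ne x_0}k_{x_0y}\log(\lambda_{\max}-\lambda_y)+o(t).$$

Since $d\le n-1$, at most $n$ iterated logarithms occur in Eq. (9), and the probability outside the core is $O(1/L_{n-1})$. Neither statement can be improved. For any positive $a_1,\dots,a_{n-1}$, Sec. SIV constructs an irreducible chain on $\{1,\dots,n\}$ with core $\{n\}$ and

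$$F_t^*=t\sum_{j=1}^{n-1}a_j(L_1-L_{j+1})+O(t),\qquad 1-q_t^*(n)\sim\frac2{L_{n-1}} . \tag{11}$$

*A random walk—* Deep layers require ties among the rates, and a homogeneous lattice has such ties. Consider the walk on $\{1,\dots,n\}$ that jumps to each neighboring site at rate one. Each round of Eq. (6) removes the two outermost sites, until at most two remain. For fixed $n=2r+1\ge3$, Eqs. (9) and (10) give

$$F_t^*=2t(L_1-L_{r+1})+o(t),\qquad 1-q_t^*(r+1)\sim\frac2{L_r}. \tag{12}$$

The length of the segment sets the number of times the logarithm is iterated.

We can also follow the approach to this limit uniformly in $n$. Let $\ell$ be the largest $j$ with $L_j\ge1$. This is the function $\log^*(1/t)$, the height of the tallest tower $e^{e^{\cdots}}$ that does not exceed $1/t$. Put

$$w=n+2-2\ell .$$

We prove in Sec. SV that, whenever $n\ge2$, $t\le n^{-4}$ and $w\ge2$,

$$F_t^*=2t\log\frac et-\frac{4\pi^2t}{w^2}+O\!\left(\frac t{w^3}\right),\qquad \|q_t^*-\rho_w\|_1=O(w^{-1/2}), \tag{13}$$

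with absolute constants. Here $\rho_w$ is supported on the middle $w$ sites, and gives the $i$th of them probability $\frac2{w+1}\sin^2\frac{\pi i}{w+1}$.

The profile $\rho_w$ is the ground-state density of a particle in a box. It is also familiar in minimax estimation, where it minimizes Fisher information on an interval [6]. The new feature is the size of the box: each wall moves inward by one site every time $1/t$ is exponentiated.

By Eq. (13), no site has probability $1/2$ while $w$ exceeds an absolute constant. Hence, within the range $t\le n^{-4}$, the central site cannot reach probability $1/2$ until $1/t$ is a tower of height $n/2-O(1)$. This holds even though, for odd $n$, its probability tends to one.

*Repeated maps—* We now turn to long times. Let $G$ map a set of $n\ge2$ states to itself, and suppose that the same physical process is run $N\ge2$ times in succession. Every step then has the same prior [7], and the minimax EP is

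$$F_{G,N}^*=\inf_q\max_p\sum_{i=0}^{N-1}\mathrm{MMC}(G^ip,q,G),$$

with $q$ ranging over full-support distributions. Schaefer *et al.* [8] optimized the prior for a known initial distribution, which is the inner step of our argument. For an unknown one, we show in Sec. SVI that

$$F_{G,N}^*=\max_p\Big\{H_p(X_N|X_0)+N\big[S(\bar p)-S(G\bar p)\big]\Big\},\qquad \bar p=\frac1N\sum_{i=0}^{N-1}G^ip . \tag{14}$$

Reusing the one-step minimax prior can cost $N\log n$, as it does for the erasure map that sends all states to one state. A prior chosen for the whole run does far better. For every $G$,

$$F_{G,N}^*\le\log(n-1)+N\log N-(N-1)\log(N-1)<\log(enN). \tag{15}$$

Erasure attains the first bound for all $n,N\ge2$.

The logarithmic growth cannot be avoided if some state is transient, meaning that the chain can leave it and never return. For fixed $G$ and $N\to\infty$,

$$F_{G,N}^*=\begin{cases}\log N+O(1)&\text{if $G$ has a transient state,}\\ O(1)&\text{otherwise.}\end{cases} \tag{16}$$

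For a deterministic map that is not a permutation, the constant has a closed form. For each cycle $Z$, let $m_Z$ count the states that have no preimage and whose orbits end in $Z$. Then

$$F_{G,N}^*=\log\Big(eN\max_Z\frac{m_Z}{|Z|}\Big)+o(1). \tag{17}$$

*Discussion—* The leading short-time law of Ref. [1] depends on a single escape rate. Its corrections can depend on states arbitrarily far from where the prior concentrates, with each intervening layer adding one logarithm. Equations (7) and (11) show exactly how deep this expansion can go.

The deep terms dominate their remainders only at times far too short to realize. The limiting prior can therefore be a poor description of the minimax prior at any accessible time. For short-time calculations one should use Eq. (8), whose error is $O(t^2L_1^2)$ however many layers there are. For repeated processes, reusing one implementation on an unknown initial state need never cost more than $\log(enN)$.

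As in Ref. [1], all these values assume that the residual costs $R_c$ can be made negligible. They remain lower bounds on worst-case EP when this fails.

---

# Supplemental Material

We write $H_p^G$ for $H_p(X|Y)$ under the map $G$. The expression $a\log(b/a)$ is $0$ when $a=0$, and $-\infty$ when $a>0=b$. With these conventions it is concave and upper semicontinuous on $[0,\infty)^2$.

## SI. The effect of faults on the conditional entropy

Constants in this section and the next may depend on the family $G_t$, but not on $p$.

For a nonnegative vector $v$ with sum $|v|$, define

$$\mathcal H(v)=\sum_xv_x\log(|v|/v_x).$$

This function is concave, homogeneous of degree one, and nondecreasing in each coordinate. If $v'$ and $v''$ have disjoint supports, then

$$\mathcal H(v'+v'')=\mathcal H(v')+\mathcal H(v'')+\mathcal H(|v'|,|v''|). \tag{S1}$$

The contribution of an output $y$ to $H_p^{G_t}$ is $\mathcal H(v)$, where $v_x=p_xG_t(y|x)$. Let $v''$ contain the coordinates that are faults and $v'$ the others. Put

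$$g_y=(Gp)(y),\qquad \phi_y=\sum_{x:\,G(y|x)=0}K_{yx}p_x .$$

We estimate the three terms of Eq. (S1). Each coordinate of $v'$ is $[1+O(t)]\,p_xG(y|x)$. By monotonicity and homogeneity, $\mathcal H(v')$ is within $O(t)$ of the contribution of $y$ to $H_p^G$. Also $\mathcal H(v'')=O(t)$, because $|v''|=O(t)$.

For the third term, write $\alpha=|v'|=g_y[1+O(t)]$ and $\beta=|v''|=t\phi_y+O(t^2)$. Then

$$\mathcal H(\alpha,\beta)=\alpha\log(1+\beta/\alpha)+\beta\log(1+\alpha/\beta).$$

The first summand lies in $[0,\beta]$. For $\beta>0$, the ratio of $1+\alpha/\beta$ to $1+\alpha/t$ lies between $1$ and $t/\beta$. The second summand therefore differs from $\beta\log(1+\alpha/t)$ by at most $\beta|\log(t/\beta)|$. This is $O(t)$, since $\beta/t$ is bounded. Summing over $y$ gives

$$H_p^{G_t}=H_p^G+t\sum_y\phi_y\log(1+g_y/t)+O(t). \tag{S2}$$

We next reduce the maximization to the weights of the islands in $A_0$. We claim that

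$$F_{G_t}^*=F_G^*+tM(t)+O(t),\qquad M(t)=\max_\eta\sum_{a,b\in A_0}\eta_ak_{ab}\log(1+\eta_b/t), \tag{S3}$$

where $\eta$ ranges over distributions on $A_0$.

For the lower bound, take $p=\sum_{a\in A_0}\eta_aq_a^*$, so that $H_p^G=F_G^*$. For $y\in\mathcal Y_b$ with $b\in A_0$, the probability $g_y$ is a fixed positive multiple of $\eta_b$. Hence $\log(1+g_y/t)\ge\log(1+\eta_b/t)-O(1)$. All other terms of the sum in Eq. (S2) are nonnegative, and the lower bound follows.

For the upper bound, take any $p$. Put $\eta_a=p(a)$ and $\Delta_a=\|p^a-q_a^*\|_1$, with $\Delta_a=0$ if $\eta_a=0$. Let $\zeta$ be the total weight outside $A_0$. By Eq. (5), there is a constant $\kappa'>0$ with

$$H_p^G\le F_G^*-\kappa'\zeta-\kappa\sum_a\eta_a\Delta_a^2 .$$

We have $g_y\le\eta_b$ on $\mathcal Y_b$, and $g_y=0$ outside the sets $\mathcal Y_b$. Also

$$\sum_{y\in\mathcal Y_b}\phi_y=\sum_a\eta_a[k_{ab}+O(\Delta_a)].$$

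The terms $\eta_ak_{ab}\log(1+\eta_b/t)$ with $a,b\in A_0$ sum to at most $M(t)$, since they are nondecreasing in the weights. Those with $a\notin A_0$ sum to $O(L_1\zeta)$. Those with $b\notin A_0$ sum to $O(\log(1+\zeta/t))$. Therefore, for a constant $B$,

$$
\begin{aligned}
H_p^{G_t}-F_G^*-tM(t)\le{}&\sum_a\eta_a\big(BtL_1\Delta_a-\kappa\Delta_a^2\big)\\
&+\big[(BtL_1-\kappa')\zeta+Bt\log(1+\zeta/t)\big]+O(t).
\end{aligned}
$$

The sum is at most $O(t^2L_1^2)$. For small $t$, the bracket is at most

$$t\sup_{z\ge0}\,[B\log(1+z)-\kappa'z/2]=O(t).$$

This proves Eq. (S3).

## SII. Why iterated logarithms appear

Set $s_a=L_j$ for $a$ in layer $j$, and $s_a=1$ on the core. For small $t$ we have $1\le s_a\le1/t$. Define

$$U_a=\sum_{b\in A_0}k_{ab}(L_1-\log s_b)=k(a,A_0)L_1-\sum_{i=1}^d\big[k(a,A_{i-1})-k(a,A_i)\big]L_{i+1}.$$

If $a$ is in the core, then $k(a,A_i)=\mu_i$ for all $i\le d$, so $U_a=\Lambda$.

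If $a$ is in layer $j$, then $k(a,A_i)=\mu_i$ for $i\le j-2$, while $k(a,A_{j-1})=\mu_{j-1}-\gamma_a$. The coefficients of $L_1,\dots,L_{j-1}$ in $U_a$ thus agree with those in $\Lambda$, and the coefficient of $L_j$ is smaller by $\gamma_a$. Hence

$$U_a=\Lambda-[\gamma_a+o(1)]s_a .$$

For a distribution $\eta$ on $A_0$, put $u_a=s_a\eta_a$. We have shown that

$$\sum_a\eta_aU_a=\Lambda-\sum_{a\in A_0\setminus A_d}[\gamma_a+o(1)]u_a, \tag{S4}$$

where the $o(1)$ terms do not depend on $\eta$. We also have the identity

$$\log(1+\eta_b/t)=L_1-\log s_b+\log(ts_b+u_b). \tag{S5}$$

Use $ts_b\le1$ for all $b$, and $u_b\le1$ on the core. For small $t$ and a constant $B$, the objective in Eq. (S3) is then at most

$$\Lambda+O(1)+\sum_{a\in A_0\setminus A_d}\Big[B\log(1+u_a)-\frac{\gamma_a}2u_a\Big]\le\Lambda+O(1).$$

Conversely, choose $\eta_a$ proportional to $1/s_a$. All the $u_a$ are then equal and lie in $[1/|A_0|,1]$. By Eqs. (S4) and (S5), the objective is at least $\Lambda-O(1)$. Thus $M(t)=\Lambda(t)+O(1)$, which proves Eq. (7).

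## SIII. The short-time variational formula

Let $P=e^{tK}$ and $Q=I+tK$, with $t\le\min\{1/n,1/(2\lambda_{\max})\}$. Both are stochastic maps. Constants in this section depend only on $\lambda_{\max}$.

Corresponding columns of $P$ and $Q$ differ by $O(t^2)$ in $\ell_1$ norm. Their outputs $Y$ and $Y'$ can therefore be coupled so that $\Pr[Y\ne Y']=O(t^2)$. We have $H(X|Y)\le H(X|Y')+H(Y'|Y)$, and the same inequality with $Y$ and $Y'$ exchanged. Fano's inequality and $\log n\le L_1$ give

$$|H_p^P-H_p^Q|=O(t^2L_1).$$

Applied to $\Pr[X\ne Y]\le\lambda_{\max}t$, Fano's inequality also gives $F_t^*=O(tL_1)$.

For full-support $p$,

$$H_p^Q=\sum_{x,y}p_xQ(y|x)\log\frac{p_y}{p_xQ(y|x)}+D(Qp\|p).$$

The term with $y=x$ is $p_x[t\lambda_x+O(t^2)]$, which supplies the factor $e$ in $\Psi_t$. Hence

$$H_p^P=t\Psi_t(p)+D(Qp\|p)+O(t^2L_1). \tag{S6}$$

Since the divergence is nonnegative, $F_t^*\ge t\sup\Psi_t-O(t^2L_1)$.

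It remains to bound the divergence at $q=q_t^*$. The map $P$ has one island, and every term of Eq. (4) is nonnegative. Keep only the term $y=x$ and use $P(x|x)\ge1/2$. This gives

$$\sum_{z\ne x}q_zP(x|z)\le q_x\big(e^{2F_t^*}-1\big)=O(tL_1)\,q_x .$$

Counting paths with exactly one jump shows that $P(x|z)\ge tk_{zx}e^{-\lambda_{\max}t}\ge tk_{zx}/2$. Therefore

$$|(Qq)_x-q_x|\le t\sum_{z\ne x}q_zk_{zx}+t\lambda_xq_x=O(tL_1)\,q_x,$$

and so

$$D(Qq\|q)\le\sum_x\frac{[(Qq)_x-q_x]^2}{q_x}=O(t^2L_1^2).$$

Equation (S6) now gives $F_t^*=t\Psi_t(q)+O(t^2L_1^2)$. Together with the lower bound, this proves Eq. (8).

## SIV. The constant term, the limiting prior, and two examples

Fix the chain. For a full-support $p$, put $u_x=s_xp_x$ as in Sec. SII. Equation (S4) gives

$$\Psi_t(p)-\Lambda=\sum_{x\ne y}p_xk_{xy}\log\frac{e\,u_y}{p_xk_{xy}}-\sum_{x\notin A_d}[\gamma_x+o(1)]u_x . \tag{S7}$$

First fix a strictly positive $u^0$ in the domain of $\Gamma$, and take $p_x$ proportional to $u_x^0/s_x$. The normalizing factor tends to one, so Eq. (S7) tends to $\Gamma(u^0)$. Since $\Gamma$ is concave, its supremum over strictly positive vectors equals its supremum over the whole domain. By Eq. (8),

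$$\liminf_{t\to0^+}\,[\Psi_t(q_t^*)-\Lambda]\ge\sup\Gamma . \tag{S8}$$

Now take $p=q_t^*$. The first sum in Eq. (S7) is at most $O(1)+O(1)\sum_y\log(1+u_y)$. The second is a linear penalty on every coordinate outside the core. Equation (S8) therefore forces $u$ to stay bounded.

Consider any sequence $t\to0^+$ along which $u\to u^*$. Outside the core $p_x\to0$, so the core entries of $u^*$ sum to one. The terms of the first sum with $x\notin A_d$ have upper limit at most zero. The other terms are upper semicontinuous in $u$. Along this sequence, the upper limit of Eq. (S7) is thus at most $\Gamma(u^*)$.

Comparison with Eq. (S8) shows that $u^*$ maximizes $\Gamma$ and that $\Psi_t(q_t^*)-\Lambda\to\max\Gamma$. This proves Eq. (9) and the statements about the prior that follow it.

If $A_d=\{x_0\}$, then

$$\Gamma(u)=\sum_{y\ne x_0}\Big[k_{x_0y}\log\frac{e\,u_y}{k_{x_0y}}-\gamma_yu_y\Big].$$

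Its unique maximizer is $u_y=k_{x_0y}/\gamma_y$, which gives Eq. (10).

We next construct the chain in Eq. (11). Put $b_x=a_x+\dots+a_{n-1}$, with $b_n=0$. From state $x$, jump to each $j<x$ at rate $a_j$. In addition, jump at rate $b_x/2$ to each of $x-1$ and $x+1$ that is a state. All nearest-neighbor rates are positive, so the chain is irreducible.

Suppose that $A_i=\{i+1,\dots,n\}$ with $i\le n-2$. For $x\ge i+2$,

$$k(x,A_i)=a_{i+1}+\dots+a_{x-1}+b_x=b_{i+1},$$

whereas $k(i+1,A_i)=b_{i+1}/2$. By induction, layer $j$ is $\{j\}$, the core is $\{n\}$, and $\mu_i=b_{i+1}$ for $0\le i\le n-1$. Thus $\mu_{j-1}-\mu_j=a_j$ and $\gamma_j=b_j/2$. Equation (10) gives $L_jq_t^*(j)\to2a_j/b_j$. The state $j=n-1$ dominates the probability outside the core, and Eq. (11) follows.

For the walk on $n=2r+1$ sites, layer $j$ is $\{j,n+1-j\}$ for $1\le j\le r$. We have $\mu_0=\dots=\mu_{r-1}=2$ and $\mu_r=0$, and every deficit is one. Equation (10) gives $\max\Gamma=0$, and it gives each neighbor of the center a probability asymptotic to $1/L_r$. All other noncentral sites have probability $o(1/L_r)$. This proves Eq. (12).

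## SV. The random walk at finite times

All constants in this section are absolute. For the walk, $\Psi_t(p)=2(L_1+1)-\mathcal E(p)$, where

$$\mathcal E(p)=(L_1+1)(p_1+p_n)+\sum_{i=1}^{n-1}J(p_i,p_{i+1}),\qquad J(a,b)=(b-a)\log\frac ba\ge0 .$$

The function $\mathcal E$ is homogeneous of degree one. Since $t\le n^{-4}$ and $w\le n$, we have $tL_1^2=O(t^{3/4})=O(w^{-3})$. Equation (8) becomes

$$\frac{F_t^*}t=2(L_1+1)-\mathcal E(q_t^*)+O(w^{-3}),\qquad \mathcal E(q_t^*)\le\inf_p\mathcal E(p)+O(w^{-3}). \tag{S9}$$

We first eliminate the outer sites one at a time. Define

$$W(V)=\min_{a>0}\,[Va+J(a,1)].$$

For $V\ge1$,

$$\log V\le W(V)\le1+\log V .$$

The upper bound comes from $a=1/V$. The lower bound follows from $a\log a\ge-1/e$ and $Va-\log a\ge1+\log V$.

Put $V_1=L_1+1$ and $V_{j+1}=W(V_j)$. For $z\ge1$ we have $1+\log(z+3)\le\log z+3$, so induction gives

$$L_j\le V_j\le L_j+3\qquad(j\le\ell).$$

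In particular $1\le V_\ell<6$. Homogeneity and a second induction give

$$V_1p_1+\sum_{i<j}J(p_i,p_{i+1})\ge V_jp_j\qquad(j\le\ell). \tag{S10}$$

For each $p_j>0$, equality holds for a suitable choice of positive $p_1,\dots,p_{j-1}$. The same statements hold at the right end.

We also use the standard fact that the logarithmic mean of $a,b>0$ lies between their geometric and arithmetic means. It implies

$$4(b-a)^2\le J(a^2,b^2)\le4(b-a)^2\frac{a+b}{2\sqrt{ab}}\le4(b-a)^2+\frac{(b-a)^4}{2ab}. \tag{S11}$$

Call $\{\ell,\dots,n+1-\ell\}$ the *box*. It consists of the middle $w$ sites.

To bound $\inf\mathcal E$ from above, put

$$\sigma_i=\sqrt{\frac2{w+1}}\,\sin\frac{\pi i}{w+1}\qquad(1\le i\le w).$$

Give the $i$th site of the box weight $\sigma_i^2$. Extend the weights outside the box so that Eq. (S10) is an equality at $j=\ell$, at both ends. The total weight is at least one, so normalizing cannot increase $\mathcal E$. Hence

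$$\inf\mathcal E\le V_\ell(\sigma_1^2+\sigma_w^2)+\sum_{i=1}^{w-1}J(\sigma_i^2,\sigma_{i+1}^2).$$

The first term is $O(w^{-3})$. The vector $\sigma$ is the normalized ground state of the discrete Dirichlet Laplacian, so

$$\sum_i(\sigma_{i+1}-\sigma_i)^2\le2-2\cos\frac\pi{w+1}\le\frac{\pi^2}{w^2}.$$

Moreover $|\sigma_{i+1}-\sigma_i|=O(w^{-3/2})$, and $\sigma_i\sigma_{i+1}$ is at least a constant times $\min(i,w-i)^2/w^3$. The quartic terms from Eq. (S11) therefore sum to $O(w^{-3})$. Writing $E=\mathcal E(q_t^*)$ and using Eq. (S9), we obtain

$$E\le4\pi^2/w^2+O(w^{-3}). \tag{S12}$$

For the lower bound, take $p=q_t^*$. Applying Eq. (S10) at both ends gives $p_j+p_{n+1-j}\le E/L_j$ for $j\le\ell$. The probability outside the box is thus at most

$$E\sum_{j<\ell}\frac1{L_j}\le E\Big(\frac1e+\frac1{e^e}+\cdots\Big)\le E .$$

Let $\psi_i$ be the square root of the probability of the $i$th site of the box. Equations (S10) and (S11), with $V_\ell\ge1$, give

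$$E\ge\psi_1^2+\psi_w^2+4\sum_{i=1}^{w-1}(\psi_{i+1}-\psi_i)^2 .$$

Extend $\psi$ linearly so that it vanishes at $i=-3$ and $i=w+4$. The right side is then exactly $4\sum_{i=-3}^{w+3}(\psi_{i+1}-\psi_i)^2$. The extended vector satisfies $1-E\le\|\psi\|_2^2\le1+E$.

The Dirichlet eigenvalues on this interval are $\nu_m=2-2\cos[m\pi/(w+7)]$. Let $\psi^\perp$ be the component of $\psi$ orthogonal to the positive normalized ground state $\tilde\sigma$. Then

$$E\ge4\nu_1(1-E)+4(\nu_2-\nu_1)\|\psi^\perp\|_2^2 .$$

Here $\nu_1=\pi^2/w^2+O(w^{-3})$, and $\nu_2-\nu_1$ is at least a constant times $w^{-2}$. Combining this with Eq. (S12) gives

$$E=4\pi^2/w^2+O(w^{-3}),\qquad \|\psi^\perp\|_2^2=O(1/w).$$

The first estimate and Eq. (S9) prove the first part of Eq. (13).

Since $\psi\ge0$ and $\|\psi\|_2^2=1+O(w^{-2})$, the second estimate gives $\|\psi-\tilde\sigma\|_2=O(w^{-1/2})$. Extend $\sigma$ by zero. It differs from $\tilde\sigma$ by $O(w^{-3/2})$ at each site, so $\|\psi-\sigma\|_2=O(w^{-1/2})$ as well. By the Cauchy–Schwarz inequality,

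$$\|q_t^*-\rho_w\|_1\le E+\|\psi-\sigma\|_2\,\|\psi+\sigma\|_2=O(w^{-1/2}).$$

This completes the proof of Eq. (13).

## SVI. Repeated maps

Write $p_i=G^ip$, and define

$$f_q(x)=-\log q(x)+\sum_yG(y|x)\log(Gq)(y).$$

Then $\mathrm{MMC}(r,q,G)=C(G,f_q,r)$, so the total cost of $N$ steps is

$$S(p_N)-S(p_0)+N\bar p\cdot f_q .$$

We have $S(p_N)-S(p_0)\le H_p(X_N|X_0)$, with equality at point masses. Both $H_p(X_N|X_0)$ and $\bar p$ are linear in $p$. The worst-case cost for the prior $q$ is therefore

$$\max_p\big[H_p(X_N|X_0)+N\bar p\cdot f_q\big].$$

To exchange the two optimizations, consider the convex set

$$\mathcal F=\{f\in\mathbb R^n:\ C(G,f,r)\ge0\text{ for all distributions }r\}.$$

It contains every $f_q$. By Eq. (3), each $f\in\mathcal F$ equals $f_q+R_c$ on island $c$, for some full-support $q$ and some $R_c\ge0$. The infimum over priors thus equals the infimum over $\mathcal F$.

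For a continuous function that is affine in each of two convex variables, one of which ranges over a compact set, the infimum and maximum can be exchanged [9]. Finally,

$$\inf_{f\in\mathcal F}r\cdot f=S(r)-S(Gr).$$

The inequality $\ge$ is the definition of $\mathcal F$. For the reverse, let $q$ mix $r$ with weight $\epsilon$ of the uniform distribution. Then $\mathrm{MMC}(r,q,G)\le D(r\|q)\le-\log(1-\epsilon)$, which tends to zero with $\epsilon$. Setting $r=\bar p$ proves Eq. (14).

We next prove Eq. (15). Put $\chi(z)=z\log z$ and $v=p_1+\dots+p_{N-1}$. Then

$$N[S(\bar p)-S(G\bar p)]=\sum_x\big[\chi(v_x+p_N(x))-\chi(v_x+p_0(x))\big]. \tag{S13}$$

Since $H_p(X_N|X_0)\le S(p_N)$, the objective in Eq. (14) is at most

$$\sum_x\mathcal H\big(v_x,p_N(x)\big)+\sum_x\big[\chi(v_x)-\chi(v_x+p_0(x))\big].$$

By concavity and homogeneity, the first sum is at most $\mathcal H(N-1,1)=\chi(N)-\chi(N-1)$.

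The second sum is convex in $v$. Among nonnegative vectors of total weight $N-1$, it is therefore largest at one supported on a single state $z$. With $a=p_0(z)$, it is at most

$$\chi(N-1)-\chi(N-1+a)+(1-a)\log\frac{n-1}{1-a}\le\log(n-1).$$

The last step uses $\chi'\ge1$ on $[1,\infty)$ and $-(1-a)\log(1-a)\le a$. Together with $\chi(N)-\chi(N-1)\le1+\log N$, this proves Eq. (15).

For erasure to a state $z$, take $p$ uniform on the other $n-1$ states. Equation (S13) then equals $\chi(N)-\chi(N-1)+\log(n-1)$, so the bound is attained.

For Eq. (16), suppose first that there is no transient state. Then $G$ has a full-support stationary distribution $\pi$. With $q=\pi$, the total cost telescopes to

$$D(p_0\|\pi)-D(p_N\|\pi)\le\max_x\log\frac1{\pi(x)}.$$

If there is a transient state, let $p_0$ be a point mass on one. For transient $x$, the expected number of visits $v_x$ is bounded in $N$, so these states contribute $O(1)$ to Eq. (S13). Recurrent states that cannot be reached contribute zero. Every other recurrent state has $p_0(x)=0$, and $v_x$ is at least a positive constant times $N$ for large $N$. By convexity of $\chi$, its contribution is at least

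$$p_N(x)(1+\log v_x)\ge p_N(x)[\log N-O(1)].$$

The total probability of these states tends to one exponentially fast. Hence $F_{G,N}^*\ge\log N-O(1)$, and Eq. (15) gives the matching upper bound.

We finish with Eq. (17). Let $G$ be given by a function $g$. A prior specifies a positive distribution $q(\cdot|y)$ on each nonempty preimage $g^{-1}(y)$, and these can be chosen freely. Regard them as the steps of a backward walk. A worst-case input is a single state $x$, whose cost is

$$\mathrm{cost}(x)=-\sum_{i=0}^{N-1}\log q\big(g^i(x)\,\big|\,g^{i+1}(x)\big).$$

Call a state with no preimage a *leaf*. A cycle with $m_Z=0$ has no transient states attached, and its states have cost zero. Fix a cycle with $m_Z>0$. For $y\in Z$, let $\epsilon_y$ be the probability that the backward walk steps off the cycle from $y$, and put $\epsilon=\sum_y\epsilon_y$. If $x$ is transient and its orbit enters $Z$ at $y$, then for $N\ge n$,

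$$e^{-\mathrm{cost}(x)}=\epsilon_y\,\beta(x)\prod_{z\in Z}(1-\epsilon_z)^{N/|Z|+O(1)} . \tag{S14}$$

Here $\beta(x)$ is the probability that the walk visits $x$, given that it left the cycle at $y$. The $O(1)$ terms are bounded in terms of $n$ alone.

Over the leaves attached at any one $y$, the values $\beta(x)$ sum to one. Summing Eq. (S14) over all $m_Z$ leaves gives, uniformly in the prior,

$$m_Z\,e^{-\max_x\mathrm{cost}(x)}\le\epsilon\,e^{-\epsilon[N/|Z|-O(1)]}\le[1+o(1)]\frac{|Z|}{eN}.$$

This is the lower bound in Eq. (17).

For the upper bound, let $m_y$ count the leaves attached at $y$, and choose $\epsilon_y=m_y|Z|/(m_ZN)$. Among preimages off the cycle, choose each with probability proportional to the number of leaves whose orbits pass through it. Then $\beta(x)\ge1/m_y$ for every transient $x$ attached at $y$, and the product in Eq. (S14) tends to $1/e$. Every transient state attached to $Z$ thus costs at most $\log(eNm_Z/|Z|)+o(1)$, and every state of $Z$ costs $1+o(1)$. Making this choice for each cycle with $m_Z>0$ proves Eq. (17).
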